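# On the existence of asymptotically exact confidence regions for stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

Asymptotically exact confidence regions for a stochastic variational inequality (SVI) over a polyhedron can be built from the cells of the normal manifold. We ask when exact inference is possible by any method. The operator is assumed affine in the random vector, so the target is a function of the mean, and limits are taken separately at each value of the mean. For normal samples and possibly randomized procedures, we prove that three properties are equivalent:

- Some estimator has a root-\(N\) limit law.
- Each coordinate of the target, minus an independently sampled normal mean, has asymptotically exact one-sided root-\(N\) confidence bounds.
- The parameter space is a countable union of closed cells, on each of which the target is asymptotically affine with bounded slope.

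The first two properties require an order of convergence that is common to all parameters but may be arbitrarily slow. Neither uniqueness nor continuity of solutions is assumed. We then show, with no rate assumption, that exact inference can be impossible. For projection onto a Baire-typical convex body in \(\mathbb R^n\), \(n\ge3\), every root-\(N\) confidence set for a coordinate of the solution fails to be asymptotically exact at Baire-typical means outside the body. Exact root-\(N\) inference is also impossible for the difference of two medians when the densities are only known to be bounded and locally bounded away from zero.

*Key words:* stochastic variational inequalities; confidence regions; asymptotic exactness; metric projections; Baire category

*MSC2020 Subject Classification:* Primary: 90C33, 62F25; Secondary: 90C15, 62F12, 52A20

## 1. Introduction.

Let \(S\subset\mathbb R^n\) be closed and convex, and let \(\xi\) be a random vector in \(\mathbb R^d\) with mean \(\mu\). Given maps \(F_0,\dots,F_d\) from \(S\) to \(\mathbb R^n\), put \(F(x,\xi)=F_0(x)+\sum_j\xi_jF_j(x)\). The stochastic variational inequality (SVI) asks for \(x\in S\) with

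\[
0\in E[F(x,\xi)]+N_S(x)=F(x,\mu)+N_S(x), \tag{1}
\]

where \(N_S(x)\) is the normal cone. This class contains all stochastic linear complementarity problems. Let \(\Theta\subset\mathbb R^d\) be the set of possible means. A *target* is a function \(\tau:\Theta\to\mathbb R^k\). It may be the solution of (1), one of its coordinates, or a selected solution when there are several.

We observe independent copies \(\xi^1,\dots,\xi^N\) of \(\xi\), with average \(\bar\xi\). A confidence set \(\mathcal C_N\) is *asymptotically exact* at a given distribution if the probability of \(\tau(\mu)\in\mathcal C_N\) tends to the nominal level \(1-\alpha\in(0,1)\). It is *root-\(N\)* if \(\sqrt N\sup_{t\in\mathcal C_N}\|t-\tau(\mu)\|\) is bounded in probability. Some restriction on size is needed, since one could otherwise toss a coin between \(\mathbb R^k\) and the empty set.

Sample average approximation (SAA) solutions have limit laws governed by directional derivatives [12], and these derivatives jump as the true solution moves. Lu and Budhiraja [18] nevertheless obtained asymptotically exact regions for the normal map solution. They assumed that \(S\) is polyhedral, that \(F\) is smooth in \(x\) (not necessarily affine in \(\xi\)), and that the solution is locally unique and stable. Their construction detects which of finitely many cells contains that solution. It was developed further, including to individual coordinates, in [15, 17, 19]. Other exact methods use directional differentiability in place of cells [6, 7, 9, 20], and limit laws under convex constraints are studied in [2]. Projections onto convex sets need not be directionally differentiable [14, 22, 26]. Valid regions can be built under much weaker conditions if one does not insist on exactness; see, e.g., [23].

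These results leave open whether the cells are needed. The impossibility theorems of van der Vaart [24] and of Hirano and Porter [8] do not decide this, because they require good behavior along sequences of local alternatives. They already apply to polyhedral problems, where the methods above succeed at every fixed distribution.

We show that a countable cell structure is necessary and sufficient. Under normal sampling, and with a common order of convergence, it is equivalent both to a central limit theorem for some estimator and to exact one-sided comparisons with an independent benchmark (Theorem 3.1). Without rates, a slightly weaker cell structure characterizes limit laws up to an arbitrarily small tolerance (Theorem 3.2).

We also show that neither polyhedrality nor smoothness can simply be dropped from the theory of exact intervals. For a typical convex body in dimension at least three, no root-\(N\) confidence set for a coordinate is exact at all means. In high dimension, errors of order \(\sqrt{n/N}\) recur at typical fixed means, whereas \(1/\sqrt N\) is attainable for every polyhedron (Theorem 3.3). With no constraints, Lipschitz continuity and strong monotonicity of the operator do not suffice for exactness (Theorem 3.4).

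The closest predecessors of Theorem 3.1 are the topological criteria for consistent estimation and testing of Le Cam and Schwartz [16] and of Dembo and Peres [4]. Baire category was used to pass from pointwise to locally uniform statistical convergence by Putter and van Zwet [21]. In Section 6 we combine that idea with local arguments of the kind used in [8, 24]. To our knowledge, the characterizations and the pointwise impossibility theorems are new.

Section 2 introduces the geometric notions and Section 3 states the results. Section 4 collects probabilistic tools. Section 5 proves the characterizations. Section 6 gives applications, including semialgebraic problems with nonunique solutions, and proves the impossibility theorems. The appendix constructs the typical examples.

Our positive results are existence statements with pointwise coverage. They make no claim about uniform coverage or computational cost. Exact convergence with no rate lies between the two geometric conditions below, and we do not characterize it. For general two-sided sets we give an obstruction and no characterization.

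We use Euclidean and operator norms, and \(\Phi\) is the standard normal distribution function. Under \(P_\mu\), with expectation \(E_\mu\), the observations are \(\mathcal N(\mu,I_d)\). Estimators and confidence sets may use an independent random seed, and the indicator of \(t\in\mathcal C_N\) is jointly measurable in \(t\), the data and the seed. We write \(\Delta(X,Q)\) for the supremum of \(|Ef(X)-\int f\,dQ|\) over 1-Lipschitz \(f\) with \(|f|\le1\). A property holds at *most* points if it fails only on a meager set, that is, a countable union of nowhere dense sets.

## 2. Preliminaries.

### 2.1 Cells and flatness.

A *cell* is a relatively closed subset of \(\Theta\). For \(C\subset\Theta\) and \(M,s>0\), define

\[
\beta_M(C,s)=\frac1s\,\sup_{y\in C}\ \min_{\|A\|\le M}\ \sup_{\mu\in C,\ \|\mu-y\|\le s}\|\tau(\mu)-\tau(y)-A(\mu-y)\|, \tag{2}
\]

where \(A\) ranges over \(k\times d\) matrices. Put \(\beta_M(C)=\limsup_{s\downarrow0}\beta_M(C,s)\). The matrix may change with the scale \(s\), so \(\beta_M(C)=0\) does not require a derivative. Similar quantities appear in the work of Zygmund [27] and Jones [10].

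**Definition 2.1** (a) The target is *piecewise flat* if \(\Theta\) is a countable union of cells \(C_i\) with \(\beta_{M_i}(C_i)=0\) for some finite numbers \(M_i\).

(b) It is *nearly piecewise flat* if there are countably many cells \(C_i\) covering \(\Theta\), and finite numbers \(M_i\), with the following property: for every \(\epsilon>0\), each \(C_i\) is a countable union of cells \(C\) with \(\beta_{M_i}(C)\le\epsilon\).

Shrinking \(C\) cannot increase \(\beta_M(C)\). By intersecting cells, we see that \(\tau\) has either property exactly when all its coordinates do.

**Example 2.1** If \(S\) is polyhedral, the projector \(\Pi_S\) is affine on each cell of the normal manifold, so it is piecewise flat with \(M_i=1\). A finite convex function on \(\mathbb R\) with a dense set of kinks is not piecewise flat. Indeed, by Baire's theorem one cell would contain an open interval, and hence a kink.

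### 2.2 Tangents.

Let \(\Theta\) be open. A continuous, positively homogeneous map \(\psi\) is a *tangent* of \(\tau\) at \(\mu\) if there are \(\mu_j\to\mu\) and positive numbers \(s_j,\epsilon_j\to0\) with

\[
\sup_{\|h\|\le1}\|\tau(\mu_j+s_jh)-\tau(\mu_j)-s_j\psi(h)\|\le\epsilon_js_j .
\]

The base points \(\mu_j\) are allowed to move. Taking \(N_j=\lceil\epsilon_j^{-1}s_j^{-2}\rceil\) and using homogeneity, we obtain

\[
\sqrt{N_j}\,\bigl[\tau(\mu_j+h/\sqrt{N_j})-\tau(\mu_j)\bigr]\to\psi(h)\quad\text{uniformly on bounded sets.} \tag{3}
\]

A *convex body* is a compact convex set with nonempty interior. Convex bodies form a Baire space under the Hausdorff metric, and most of them are smooth and strictly convex [13]. For \(\mu\notin S\), let \(\nu(\mu)\) be the unit vector in the direction of \(\mu-\Pi_S(\mu)\). The next result is proved in Appendix A.

**Proposition 2.1** *(a) Most convex bodies \(S\subset\mathbb R^n\) have the following property. For every \(\mu\notin S\) and every closed convex cone \(K\subset\nu(\mu)^\perp\), the map \(\Pi_K\) is a tangent of \(\Pi_S\) at \(\mu\).*

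*(b) There is a function \(\gamma:\mathbb R\to\mathbb R\), with all difference quotients in \([1,2]\), that has \(h\mapsto\max(h,2h)\) as a tangent at every point.*

## 3. Main results.

For an estimator \(T_N\), write

\[
X_N(\mu)=\sqrt N\,(T_N-\tau(\mu)).
\]

A family of sequences, indexed by the parameter, tends to zero *at a common rate* if each is \(O(\rho_N)\) for a single sequence \(\rho_N\to0\). The constants may depend on the parameter. Countably many null sequences \(\rho^{(i)}_N\ge0\) always have the common rate \(\sum_i2^{-i}\min(1,\rho_N^{(i)})\). In particular, polynomial or logarithmic rates with parameter-dependent exponents are allowed.

Suppose that we also observe an independent benchmark sample \(Y^1,\dots,Y^N\) from \(\mathcal N(\theta,1)\). For a scalar target, statistics \(U_N\) of the two samples are *exact comparison bounds* if, for all \((\mu,\theta)\in\Theta\times\mathbb R\),

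\[
\sqrt N\,(U_N-\tau(\mu)+\theta)\ \text{is tight},\qquad P_{\mu,\theta}\{\tau(\mu)-\theta\le U_N\}\to1-\alpha. \tag{4}
\]

This concerns a single level, and no limit law is assumed.

**Theorem 3.1** *For any \(\Theta\subset\mathbb R^d\) and any \(\tau:\Theta\to\mathbb R^k\), the following are equivalent.*

*(a) The target is piecewise flat.*

*(b) There are an estimator and probability laws \(Q_\mu\), \(\mu\in\Theta\), such that under \(P_\mu\) the distances \(\Delta(X_N(\mu),Q_\mu)\) tend to zero at a common rate.*

*(c) For some (equivalently, every) \(\alpha\in(0,1)\), each coordinate of \(\tau\) has exact comparison bounds whose coverage errors tend to zero at a common rate.*

*When these hold, there are statistics \(T_N\) and \(\sigma_N\) with the following property. Under every distribution of \(\xi\) with mean \(\mu\in\Theta\) and a finite nonzero covariance matrix, \(\sigma_N\) converges in probability to a constant \(\sigma>0\), and \(X_N(\mu)\Rightarrow\mathcal N(0,\sigma^2I_k)\).*

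Let \(\chi_k^2(\alpha)\) be the upper \(\alpha\) quantile of the \(\chi^2_k\) distribution. The last assertion makes

\[
\{t\in\mathbb R^k: N\|T_N-t\|^2\le\sigma_N^2\chi^2_k(\alpha)\} \tag{5}
\]

an asymptotically exact root-\(N\) region, and it gives exact intervals for all coordinates. The benchmark in (c) can be omitted for shift-equivariant targets (Corollary 6.2).

The next theorem involves no rates.

**Theorem 3.2** *For any \(\Theta\) and \(\tau\), the following are equivalent.*

*(a) The target is nearly piecewise flat.*

*(b) There are probability laws \(Q_\mu\) such that, for every \(\eta>0\), some estimator satisfies \(\limsup_N\Delta(X_N(\mu),Q_\mu)\le\eta\) under \(P_\mu\) for all \(\mu\in\Theta\).*

*In (b) one can take \(Q_\mu=\mathcal N(0,\sigma(\mu)^2I_k)\), with \(\sigma(\mu)\ge1\) consistently estimable. Both conditions hold if every coordinate of \(\tau\) has exact comparison bounds.*

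Thus any estimator with a root-\(N\) limit law at every mean forces a cell structure. The convex function in Example 2.1 satisfies Theorem 3.2(b) by the directional delta method. So the two flatness conditions differ, and the rate in Theorem 3.1(b) cannot be deleted.

We turn to nonexistence. For \(F(x,\xi)=x-\xi\), the solution of (1) is \(\Pi_S(\mu)\). Given a unit vector \(c\), put

\[
\tau(\mu)=\langle c,\Pi_S(\mu)\rangle,\qquad c_\mu=c-\langle c,\nu(\mu)\rangle\nu(\mu)\qquad(\mu\notin S).
\]

**Theorem 3.3** *For most convex bodies \(S\subset\mathbb R^n\), the following hold for every unit vector \(c\).*

*(a) Let \(n\ge2\). For every estimator and most \(\mu\notin S\), the sequence \(X_N(\mu)\) does not converge in distribution under \(P_\mu\).*

*(b) Let \(n\ge3\). For every sequence of confidence sets and most \(\mu\notin S\), if \(P_\mu\{\tau(\mu)\in\mathcal C_N\}\to1-\alpha\), then*

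\[
\limsup_{N\to\infty}\ \sup_{\sqrt N|t-\tau(\mu)|>m}P_\mu\{t\in\mathcal C_N\}\ge1-\alpha\quad\text{for every }m. \tag{6}
\]

*In particular, the means outside \(S\) at which \(\mathcal C_N\) is both root-\(N\) and asymptotically exact form a meager set.*

*(c) Let \(n\ge n_0\), an absolute constant. For every estimator and most \(\mu\notin S\),*

\[
\limsup_{N\to\infty}P_\mu\Bigl\{|T_N-\tau(\mu)|>\frac{\|c_\mu\|}{100}\sqrt{\frac nN}\Bigr\}\ge0.45 .
\]

The order in (c) is attained. Since \(\Pi_S\) is nonexpansive, the interval \(\langle c,\Pi_S(\bar\xi)\rangle\pm(\chi_n^2(\alpha)/N)^{1/2}\) always has coverage at least \(1-\alpha\). For a polyhedron, in contrast, the proof of Theorem 3.1 gives \(\sigma=1\) under every \(P_\mu\), in every dimension.

**Theorem 3.4** *(a) There is a problem (1) with \(S=\mathbb R^2\) and \(F(x,\xi)=F_0(x)-\xi\), where \(F_0\) is Lipschitz and strongly monotone, with the following property. For the difference of the two coordinates of its solution, conclusions (a) and (b) of Theorem 3.3 hold at most \(\mu\in\mathbb R^2\).*

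*(b) Consider pairs of independent real random variables whose densities are bounded, and are bounded away from zero on bounded intervals. No confidence set for the difference of their medians is root-\(N\) and asymptotically exact for every such pair.*

In (b), each median alone has an asymptotically exact root-\(N\) interval formed from order statistics.

## 4. Probability background.

This section records four tools. Put \(Z=\sqrt N(\bar\xi-\mu)\). The likelihood ratio of \(P_{\mu+h/\sqrt N}\) to \(P_\mu\) is \(\Lambda_h=\exp(\langle h,Z\rangle-\|h\|^2/2)\).

**Lemma 4.1** *Let \(W\) be a complex statistic with \(|W|\le1\), and let \(u(h)=E_{\mu+h/\sqrt N}W\). The first and second derivatives of \(u\) along any unit vector are bounded by 1 and 2, respectively. Every sequence of such functions has a subsequence that converges locally uniformly to a real analytic function.*

**Proof.** Differentiating \(E_\mu[W\Lambda_h]\) along a unit vector \(e\) inserts the factor \(\langle e,Z-h\rangle\). Differentiating twice inserts \(\langle e,Z-h\rangle^2-1\). This gives the bounds. The same formula extends \(u\) to an entire function with \(|u(h+ih')|\le e^{\|h'\|^2/2}\), so Montel's theorem applies. ∎

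The second tool is a form of Osgood's classical category argument; compare [21].

**Lemma 4.2** *Let \(G_N\) be uniformly bounded lower semicontinuous functions on a metric space. At most points \(\mu\),*

\[
\limsup_jG_{N_j}(\mu_j)\le\limsup_NG_N(\mu)\quad\text{whenever }\mu_j\to\mu,\ N_j\to\infty.
\]

*If the \(G_N\) are continuous, then at most points \(\mu\), convergence \(G_N(\mu)\to\ell\) implies \(G_{N_j}(\mu_j)\to\ell\) for all such sequences.*

**Proof.** For rational \(q\) and integer \(l\), the set \(\{G_N\le q\text{ for all }N\ge l\}\) is closed, so its boundary is nowhere dense. Discard these boundaries. If \(\mu\) remains and \(q>\limsup_NG_N(\mu)\), then \(\mu\) is interior to one of the sets with this \(q\). This proves the first assertion. For the second, apply it to \(G_N\) and \(-G_N\). ∎

The third tool selects a cell, in the manner of [4, 18]. Given cells \(C_1,C_2,\dots\), let \(i_N\) be the least \(i\) with \(\operatorname{dist}(\bar\xi,C_i)\le N^{-1/3}\), and let \(i_N=1\) if there is none.

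**Lemma 4.3** *Let \(\xi\) have mean \(\mu\in\bigcup_iC_i\) and covariance \(\Sigma\), and let \(i(\mu)\) be the least \(i\) with \(\mu\in C_i\). For all large \(N\),* \(\operatorname{Prob}\{i_N\ne i(\mu)\}\le N^{-1/3}\operatorname{tr}\Sigma\).

**Proof.** The finitely many earlier cells are at positive distance from \(\mu\). For large \(N\) we therefore have \(i_N=i(\mu)\) whenever \(\|\bar\xi-\mu\|\le N^{-1/3}\). Apply Chebyshev's inequality. ∎

The last tool is a two-mixture bound, as used for nonsmooth functionals in [3]. The mixtures come from the random covering idea of Wyner [25].

**Lemma 4.4** *For all large \(p\), with \(r=\sqrt p/10\), there are a polyhedral cone \(K\subset\mathbb R^p\times\mathbb R\) and finite lists \(H_0,H_1\) of points with the following properties.*

*(i) The last coordinate of \(\Pi_K(h)\) is at most \(r/4\) on \(H_0\) and at least \(r/2\) on \(H_1\).*

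*(ii) The averages of \(\mathcal N(h,I)\) over \(H_0\) and over \(H_1\) are within \(0.1\) in total variation.*

**Proof.** Draw two lists \(V_0,V_1\), each of \(L=\lceil e^{p/80}\rceil\) independent uniform vectors from \(\{\pm p^{-1/2}\}^p\). By Hoeffding's inequality, the probability that \(\langle v,v'\rangle>1/4\) for some \(v\in V_0\), \(v'\in V_1\) is at most \(L^2e^{-p/32}\to0\). Put \(H_i=\{(rv,0):v\in V_i\}\), and let \(\bar\Lambda_i\) be the average of \(\Lambda_h\) over \(H_i\). Since \(E\Lambda_h^2=e^{r^2}\), independence gives

\[
E\|\bar\Lambda_0-\bar\Lambda_1\|_{L^2}^2\le2e^{p/100}/L\to0.
\]

So we can fix lists that satisfy (ii) and have all cross inner products at most \(1/4\).

Let \(K=\{(x,t):\langle v',x\rangle\le t\text{ for all }v'\in V_1\}\), and write \(\Pi_K(rv,0)=(x,t)\). If \(v\in V_0\), then \((rv,r/4)\in K\), so \(t\le r/4\). For any \(v\), the residual \((rv-x,-t)\) is a nonnegative combination of the vectors \((v',-1)\), so \(\|rv-x\|\le t\). For \(v\in V_1\) this gives \(t\ge\langle v,x\rangle\ge r-t\). ∎

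## 5. Methodology.

We first extract cells from an arbitrary procedure, and then construct a procedure from the cells.

### 5.1 From estimators to cells.

Fix an estimator and \(p\in[2/3,1)\). Unless stated otherwise, \(p=2/3\). For positive integers \(m,l\), let

\[
B_{m,l}=\bigl\{\mu\in\Theta: P_\mu\{\|X_N(\mu)\|\le m\}\ge p\text{ for all }N\ge l\bigr\}.
\]

These sets increase with \(m\) and \(l\). They cover \(\Theta\) if, for example, \(X_N(\mu)\) is tight under \(P_\mu\) for every \(\mu\).

**Lemma 5.1** *If \(\mu,y\in B_{m,l}\) and \(\|\mu-y\|\le1/(4\sqrt l)\), then*

\[
\|\tau(\mu)-\tau(y)\|\le12m\|\mu-y\|. \tag{7}
\]

*If the sets \(B_{m,l}\) cover \(\Theta\), then each of them is a cell.*

**Proof.** For \(\mu\ne y\), take \(N=\lfloor(4\|\mu-y\|)^{-2}\rfloor\ge l\). Then \(1/6\le\sqrt N\|\mu-y\|\le1/4\). By Lemma 4.1, the events \(\|X_N(\mu)\|\le m\) and \(\|X_N(y)\|\le m\) have \(P_\mu\)-probabilities at least \(2/3\) and \(2/3-1/4\). They must intersect, so \(\|\tau(\mu)-\tau(y)\|\le2m/\sqrt N\). This gives (7).

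Now let \(\mu_j\in B_{m,l}\) converge to \(\mu\in\Theta\). If the sets cover \(\Theta\), one of them contains \(\mu\) and all the \(\mu_j\). Hence \(\tau(\mu_j)\to\tau(\mu)\) by (7). For fixed \(N\ge l\) and \(\delta>0\), Lemma 4.1 then gives \(P_\mu\{\|X_N(\mu)\|\le m+\delta\}\ge p\). Letting \(\delta\downarrow0\) shows that \(\mu\in B_{m,l}\). ∎

With \(\Phi\) applied to each coordinate, define

\[
G_N(\mu)=E_\mu\Phi(X_N(\mu))\in\mathbb R^k. \tag{8}
\]

By (7) and Lemma 4.1, each \(G_N\) is uniformly continuous on \(B_{m,l}\). The next proposition is the central step. It examines the estimator at a sample size too small to resolve the scale \(s\), where expectations are almost affine in the parameter.

**Proposition 5.1** *There are constants \(M\) and \(\kappa\), depending only on \(m\) and \(k\), with the following property. Let \(C\subset B_{m,l}\) and \(0<\eta\le1\). Suppose that for some \(N_0\),*

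\[
\|G_N(\mu)-G_{N_0}(\mu)\|_\infty\le\eta\quad\text{for all }\mu\in C,\ N\ge N_0. \tag{9}
\]

*Then \(\beta_M(C)\le\kappa\sqrt\eta\).*

**Proof.** Put \(N=\lfloor\eta/s^2\rfloor\). For all small \(s\) we have \(N\ge\max(l,N_0)\), \(s\le1/(4\sqrt l)\) and \(\sqrt\eta/2\le s\sqrt N\le\sqrt\eta\). For small \(s\), uniform continuity of \(G_{N_0}\) and (9) also give

\[
\|G_N(\mu)-G_N(y)\|_\infty\le3\eta\quad\text{if }\mu,y\in C,\ \|\mu-y\|\le s. \tag{10}
\]

Fix \(y\in C\) and a coordinate \(j\), and define

\[
v(h,t)=E_{y+h/\sqrt N}\,\Phi(X_{N,j}(y)-t),\qquad a=\nabla_hv(0,0),\qquad b=-\partial_tv(0,0).
\]

Lemma 4.1 gives \(\|a\|\le1\). Since \(y\in B_{m,l}\), we have \(b=E_y\Phi'(X_{N,j}(y))\ge b_0:=\tfrac23\Phi'(m)\). The same lemma, with \(|\Phi'|,|\Phi''|\le1\), bounds the second derivatives of \(v\) and yields

\[
|v(h,t)-v(0,0)-\langle a,h\rangle+bt|\le(\|h\|+|t|)^2. \tag{11}
\]

For \(\mu\in C\) with \(\|\mu-y\|\le s\), take \(h=\sqrt N(\mu-y)\) and \(t=\sqrt N(\tau_j(\mu)-\tau_j(y))\). Then \(v(h,t)=G_{N,j}(\mu)\) and \(v(0,0)=G_{N,j}(y)\). By (7), \(\|h\|+|t|\le13m\sqrt\eta\). So (10) and (11) give \(|bt-\langle a,h\rangle|\le172m^2\eta\). Dividing by \(b\sqrt N\),

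\[
|\tau_j(\mu)-\tau_j(y)-\langle a/b,\mu-y\rangle|\le344\,m^2b_0^{-1}\sqrt\eta\,s .
\]

The vector \(a/b\) does not depend on \(\mu\). Use these \(k\) vectors as the rows of \(A\) in (2). The result follows with \(M=\sqrt k/b_0\) and \(\kappa=344m^2M\). ∎

### 5.2 From confidence bounds to estimators.

Averaging over the benchmark, as in the Hunt–Stein argument, turns a coverage probability into an expectation of the form (8).

**Lemma 5.2** *Let \(k=1\), let \(U_N\) satisfy (4), and let \(\pi_N(\mu,\theta)\) be its coverage probability. For each bounded open interval \(J\) there is an estimator \(T_N^J\) such that, for every \(\mu\in\Theta\), the sequence \(X_N(\mu)\) is tight under \(P_\mu\) and*

\[
\Bigl|G_N(\mu)-\frac1{|J|}\int_J\pi_N(\mu,\theta)\,d\theta\Bigr|\le\frac1{|J|\sqrt N}. \tag{12}
\]

**Proof.** The residuals \(Y^i-\bar Y\) are independent of \(\bar Y\), and their law does not depend on \(\theta\). Simulate a sample \(Y^*\) with residuals from this law and an independent average \(\bar Y^*\) uniform on \(J\). Put \(T_N^J=U_N(\xi^1,\dots,\xi^N,Y^*)+\bar Y^*\).

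For comparison, draw \(\theta\) uniformly from \(J\), draw \(Y\) given \(\theta\), and let \(W=\sqrt N(\bar Y-\theta)\). Given \(W\), the average \(\bar Y\) is uniform on \(J+W/\sqrt N\). So the law of \((Y,W)\) is within \(1/(|J|\sqrt N)\) in total variation of the law of \((Y^*,W^*)\), where \(W^*\) is an independent standard normal variable. The coverage event is

\[
W\le\sqrt N\,(U_N+\bar Y-\tau(\mu)).
\]

Replacing \((Y,W)\) by \((Y^*,W^*)\) proves (12). The right side above equals \(\sqrt N(U_N-\tau(\mu)+\theta)+W\), which is tight by (4) and dominated convergence. The total variation bound transfers tightness to \(X_N(\mu)\). ∎

### 5.3 From cells to estimators.

We use a one-step estimator. Because the matrices in (2) need not converge, we add noise to stabilize its covariance. Let \(\Sigma_N\) be the sample covariance matrix, and let \(W_1\) be the Wasserstein distance. If \(\xi\) has finite covariance \(\Sigma\), the central limit theorem and the law of large numbers in \(L^1\) give

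\[
e_N:=W_1\bigl(Z,\mathcal N(0,\Sigma)\bigr)+\sqrt{2k}\,E\|\Sigma_N-\Sigma\|^{1/2}\to0.
\]

This sequence depends only on \(k\) and the law of \(\xi-\mu\).

**Lemma 5.3** *For \(C\subset\Theta\), \(M>0\) and \(1\le R\le N\), there is an estimator \(T_N(C,M,R)\) such that, whenever \(\xi\) has mean \(\mu\in C\) and covariance \(\Sigma\),*

\[
\Delta\bigl(X_N(\mu),\mathcal N(0,M^2\|\Sigma\|I_k)\bigr)\le R\,\beta_M\Bigl(C,\frac R{\sqrt N}\Bigr)+\frac{32\operatorname{tr}\Sigma}R+2M\sqrt{\frac{\operatorname{tr}\Sigma}R}+Me_N. \tag{13}
\]

**Proof.** Let \(s=R/\sqrt N\), and partition \(\mathbb R^d\) into countably many Borel sets \(D\) of diameter at most \(s/4\). If \(\operatorname{dist}(D,C)<s/4\), choose \(y_D\in C\) within \(s/4\) of \(D\) and a minimizing matrix \(A_D\) in (2), and put

\[
L_D(y)=\tau(y_D)+A_D(y-y_D).
\]

For all other \(D\), put \(A_D=0\) and \(L_D=0\).

Let \(\tilde\mu\) be the average of the first \(\lceil N/R\rceil\) observations, and let \(D\) be the set containing it. For a covariance matrix \(V\), the matrix \(H(V)=M^2\|V\|I_k-A_DVA_D^T\) is positive semidefinite. With an independent \(\zeta\sim\mathcal N(0,I_k)\), define

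\[
T_N=L_D(\bar\xi)+N^{-1/2}H(\Sigma_N)^{1/2}\zeta .
\]

By Chebyshev's inequality, \(\|\tilde\mu-\mu\|<s/4\) except with probability at most \(16\operatorname{tr}\Sigma/R\). When this holds, \(\|\mu-y_D\|\le s\), so \(X_N(\mu)\) is within \(R\beta_M(C,s)\) of

\[
A_DZ+H(\Sigma_N)^{1/2}\zeta. \tag{14}
\]

This accounts for the first two terms of (13).

Form \(Z'\) from \(Z\) by replacing the first \(\lceil N/R\rceil\) observations with fresh copies. Then \(Z'\) has the law of \(Z\), is independent of \(D\), and satisfies \(E\|Z-Z'\|\le2(\operatorname{tr}\Sigma/R)^{1/2}\). Replacing \(Z\) by \(Z'\) in (14) costs at most the third term.

For positive semidefinite matrices, \(\|V^{1/2}-V'^{1/2}\|\le\|V-V'\|^{1/2}\) [1, Theorem X.1.1]. Also \(\|H(\Sigma_N)-H(\Sigma)\|\le2M^2\|\Sigma_N-\Sigma\|\). So replacing \(\Sigma_N\) by \(\Sigma\), and then \(Z'\) by an independent \(\mathcal N(0,\Sigma)\) vector, costs at most \(Me_N\). Given \(D\), the resulting vector has law \(\mathcal N(0,M^2\|\Sigma\|I_k)\). ∎

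### 5.4 Proofs of the characterizations.

**Proof of Theorem 3.1.** *Sufficiency of (a).* For each \(i\), choose \(R_{i,N}\in[1,N]\) tending to infinity so slowly that

\[
R_{i,N}\,\beta_{M_i}(C_i,R_{i,N}/\sqrt N)\to0.
\]

With \(i_N\) as in Lemma 4.3, put

\[
T_N=T_N(C_{i_N},M_{i_N},R_{i_N,N}),\qquad \sigma_N=M_{i_N}\|\Sigma_N\|^{1/2}.
\]

Lemmas 4.3 and 5.3 prove the last assertion of the theorem, with \(\sigma=M_{i(\mu)}\|\Sigma\|^{1/2}\).

Under normal sampling, let \(\rho_N^{(i)}\) be the right side of (13) for cell \(i\), plus \(2dN^{-1/3}\). This null sequence does not depend on \(\mu\). When \(i=i(\mu)\) and \(N\) is large, it bounds \(\Delta(X_N(\mu),\mathcal N(0,\sigma^2I_k))\). There are countably many cells, so (b) follows.

For (c), fix any \(\alpha\) and a coordinate \(j\). Let \(z=\Phi^{-1}(1-\alpha)\) and

\[
U_N=T_{N,j}-\bar Y+z\sqrt{(1+\sigma_N^2)/N}.
\]

The tightness in (4) is clear. The coverage probability is \(E_\mu\Phi\bigl(X_{N,j}(\mu)+z\sqrt{1+\sigma_N^2}\bigr)\). Since \(E|\|\Sigma_N\|^{1/2}-1|\le e_N\), it differs by \(O(\rho_N^{(i(\mu))})\) from \(E\Phi(\sigma\zeta_1+z\sqrt{1+\sigma^2})=1-\alpha\).

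*Necessity of (a).* By enlarging the common rate, we may assume that \(\rho_N\) is nonincreasing and \(\rho_N\ge N^{-1/2}\). For an estimator with \(X_N(\mu)\) tight at every \(\mu\), and positive integers \(m,l,q\), consider

\[
\{\mu\in B_{m,l}:\ \|G_{N'}(\mu)-G_N(\mu)\|_\infty\le q\rho_N\text{ for all }N'\ge N\ge1\}. \tag{15}
\]

This is a cell, by Lemma 5.1 and the continuity of each \(G_N\) on \(B_{m,l}\). It satisfies (9) for every \(\eta\), with a suitable \(N_0\). By Proposition 5.1, \(\beta_M\) vanishes on it. It remains to cover \(\Theta\) by countably many sets of the form (15).

Under (b), \(G_N(\mu)=\int\Phi\,dQ_\mu+O(\rho_N)\), so the sets (15) for the given estimator cover \(\Theta\).

Under (c), we may treat one coordinate at a time. Fix \(\mu\). The sets

\[
\{\theta:|\pi_N(\mu,\theta)-(1-\alpha)|\le q\rho_N\text{ for all }N\},\qquad q=1,2,\dots,
\]

cover \(\mathbb R\). By Baire's theorem, one of them is dense in an open interval \(J\) with rational endpoints. Each \(\pi_N(\mu,\cdot)\) is right continuous, because the coverage events decrease to the limiting event as \(\theta\) decreases, and the measures are continuous in total variation. So that set contains all of \(J\). By (12), the estimator \(T_N^J\) has \(G_N(\mu)=1-\alpha+O(\rho_N)\). Hence the sets (15), formed for the countably many estimators \(T_N^J\), cover \(\Theta\). ∎

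**Proof of Theorem 3.2.** Assume (a), with \(M_i\ge1\), and fix \(\eta\). Choose \(R_i\ge1\) with \(32d/R_i+2M_i(d/R_i)^{1/2}\le\eta/2\). Write \(C_i\) as a union of cells \(C_{iq}\) with \(\beta_{M_i}(C_{iq})\le\eta/(2R_i)\). Use Lemma 4.3 first to select \(i\), and then to select \(q\). Report \(T_N(C_{iq},M_i,R_i)\), or \(0\) if \(N<R_i\). By (13), condition (b) holds with \(Q_\mu=\mathcal N(0,M_{i(\mu)}^2I_k)\). These laws do not depend on \(\eta\), and \(M_{i_N}\) consistently estimates \(M_{i(\mu)}\).

Assume (b). Take an estimator with tolerance \(1/20\), and form its sets \(B^0_{m,l}\) with \(p=4/5\). Testing against \(f_m(x)=\min\{1,(m+1-\|x\|)_+\}\) for large \(m\) shows that these sets cover \(\Theta\). So they are cells.

Now take an estimator with tolerance \(\eta\le1/20\), and form its sets \(B_{m,l}\) with \(p=2/3\). For \(\mu\in B^0_{m,l}\), testing both estimators against \(f_m\) gives

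\[
\liminf_NP_\mu\{\|X_N(\mu)\|\le m+1\}\ge\tfrac45-\tfrac2{20}>\tfrac23 .
\]

Thus \(B^0_{m,l}\subset\bigcup_{l'}B_{m+1,l'}\), and the latter sets are cells too. Moreover, \(\limsup_N\|G_N(\mu)-\int\Phi\,dQ_\mu\|_\infty\le\eta\). So \(B^0_{m,l}\) is the union, over \(l'\) and \(N_0\), of the cells

\[
\{\mu\in B^0_{m,l}\cap B_{m+1,l'}:\ \|G_N(\mu)-G_{N_0}(\mu)\|_\infty\le3\eta\text{ for all }N\ge N_0\}.
\]

On each of them \(\beta_M\le\kappa\sqrt{3\eta}\), where \(M\) and \(\kappa\) depend only on \(m\) and \(k\). This proves (a).

Finally, suppose that a coordinate has exact comparison bounds. By Lemma 5.2 with \(J=(0,1)\) and dominated convergence, some estimator has \(X_N(\mu)\) tight and \(G_N(\mu)\to1-\alpha\) at every \(\mu\). For every \(\eta\), each of its cells \(B_{m,l}\) is then a countable union of cells satisfying (9). Proposition 5.1 gives (a) for that coordinate. ∎

## 6. Applications.

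### 6.1 Semialgebraic and shift-equivariant problems.

The method of [18] requires a locally unique solution. The following corollary requires neither uniqueness nor stability.

**Corollary 6.1** *Let \(S\) and \(F_0,\dots,F_d\) be semialgebraic, and let \(\Theta\) be the set of means for which (1) is solvable. Every semialgebraic selection \(\tau(\mu)\) of a solution has regions (5) that are root-\(N\) and asymptotically exact under all distributions with mean in \(\Theta\) and finite nonzero covariance.*

For example, one can select the solution of least norm when the solution sets are closed and convex.

**Proof.** The domain of a semialgebraic map is a finite union of \(C^1\) submanifolds, on each of which the map is \(C^1\) [5, Chapter 7]. Each submanifold is a countable union of compact sets, on each of which \(\tau\) agrees with a \(C^1\) map defined on a neighborhood. Taking \(A\) in (2) to be the derivative of that map shows that \(\tau\) is piecewise flat. ∎

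**Corollary 6.2** *Let \(k=1\). Suppose that \(\Theta+\mathbb Re=\Theta\) and \(\tau(\mu+te)=\tau(\mu)+t\) for some vector \(e\). Under normal sampling, \(\tau\) has upper confidence bounds with tight normalized error, whose coverage errors tend to zero at a common rate, if and only if it is piecewise flat.*

**Proof.** Rotate the coordinates and multiply \(\tau\) by \(\|e\|\), so that \(\tau(\mu',\theta)=\tau'(\mu')-\theta\). Bounds for \(\tau\) are then comparison bounds for \(\tau'\). Taking products of cells with \(\mathbb R\), or intersecting cells with \(\{\theta=0\}\), shows that \(\tau\) is piecewise flat exactly when \(\tau'\) is. ∎

This applies to a linear function of the solution when \(F(x,\xi)=Lx-\xi\) with \(L\) positive definite, and \(S\) contains a line on which that function is not constant.

### 6.2 Problems without exact inference.

**Proposition 6.1** *Let \(\Theta\) be open, and let \(\tau:\Theta\to\mathbb R\) be continuous.*

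*(a) Suppose that \(\tau\) has a nonlinear tangent at every point. Then, for every estimator, \(X_N(\mu)\) fails to converge in distribution under \(P_\mu\) at most \(\mu\).*

*(b) Suppose that at every point \(\tau\) has a tangent \(\max(\langle a,h\rangle,\langle b,h\rangle)\), with \(a\) and \(b\) linearly independent. Then, for every sequence of confidence sets and most \(\mu\), asymptotic exactness at \(\mu\) implies (6).*

**Proof.** (a) Apply Lemma 4.2 to the real and imaginary parts of the continuous functions \(\mu\mapsto E_\mu e^{i\omega X_N(\mu)}\), for all rational \(\omega\). Suppose that \(X_N(\mu)\) has a limit law at a point \(\mu\) outside the exceptional sets. Choose a rational \(\omega>0\) at which the limiting characteristic function has a value \(q\ne0\). Take a nonlinear tangent \(\psi\) at \(\mu\), with \(\mu_j\) and \(N_j\) as in (3). For every \(h\),

\[
E_{\mu_j+h/\sqrt{N_j}}\,e^{i\omega X_{N_j}(\mu_j)}\to q\,e^{i\omega\psi(h)}.
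\]

By Lemma 4.1 the limit is analytic, so \(\psi\) is differentiable at zero. Being positively homogeneous, it is linear. This is a contradiction.

(b) Let \(p_N(\mu,t)=P_\mu\{t\in\mathcal C_N\}\). This function is \(\sqrt N\)-Lipschitz in \(\mu\) and Borel in \(t\). A Borel function on \(\mathbb R\) has a continuous restriction to the complement of some meager set [11, Theorem 8.38]. Applying this for all \(N\) and all rational \(\mu\), we obtain a set \(D\subset\mathbb R\), with meager complement, such that every \(p_N\) is continuous on \(\mathbb R^d\times D\).

The target is not constant on any ball, since it has nonzero tangents. So it maps balls onto nondegenerate intervals, and the preimage of a closed nowhere dense set is nowhere dense. It follows that \(\Theta'=\tau^{-1}(D)\) has meager complement in \(\Theta\).

Apply Lemma 4.2 on \(\Theta'\) to the continuous functions \(p_N(\mu,\tau(\mu))\). For each positive integer \(m\), apply it also on \(\Theta\) to the lower semicontinuous functions

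\[
J_{N,m}(\mu)=\sup\{p_N(\mu,t):\sqrt N|t-\tau(\mu)|>m\}.
\]

All the exceptional sets are meager in \(\Theta\). Let \(\mu\in\Theta'\) lie outside them, and suppose that \(\mathcal C_N\) is asymptotically exact at \(\mu\).

Take the given tangent \(\psi\), with \(\mu_j\) and \(N_j\) as in (3). Since \(D\) is dense, we can choose \(t_j\in D\) with \(\sqrt{N_j}(t_j-\tau(\mu_j))\to0\). By Lemma 4.1, after passing to a subsequence, the functions

\[
u_j(h)=p_{N_j}(\mu_j+h/\sqrt{N_j},\,t_j)
\]

converge locally uniformly to an analytic function \(u\).

Suppose that \(\langle a,h\rangle=0\) and \(\langle b,h\rangle<0\). Near \(h\) we have \(\psi=\langle a,\cdot\rangle\), which changes sign. By (3) and the intermediate value theorem, there are \(h_j\to h\) with \(\tau(\mu_j+h_j/\sqrt{N_j})=t_j\) for all large \(j\). These parameters lie in \(\Theta'\) and tend to \(\mu\). Hence \(u(h)=\lim_ju_j(h_j)=1-\alpha\).

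So \(u=1-\alpha\) on an open half of the hyperplane \(a^\perp\), and by analyticity on all of it. Given \(m\), choose \(h\in a^\perp\) with \(\langle b,h\rangle>m\). Then \(\psi(h)>m\), so (3) gives, for large \(j\),

\[
J_{N_j,m}(\mu_j+h/\sqrt{N_j})\ge u_j(h)\to1-\alpha.
\]

By the choice of \(\mu\), we conclude that \(\limsup_NJ_{N,m}(\mu)\ge1-\alpha\). This is (6). ∎

**Proof of Theorem 3.3.** Let \(S\) be strictly convex and have the property in Proposition 2.1(a). The set \(\Theta=\{\mu\notin S:c_\mu\ne0\}\) is open and omits only two rays from \(\mathbb R^n\setminus S\). At each \(\mu\in\Theta\), the function \(\langle c_\mu,\Pi_K(\cdot)\rangle\) is a tangent of \(\tau\) for every closed convex cone \(K\subset\nu(\mu)^\perp\).

(a) The ray \(K=\mathbb R_+c_\mu\) gives the nonlinear tangent \(\max(0,\langle c_\mu,h\rangle)\). Apply Proposition 6.1(a).

(b) Choose orthonormal \(e_1,e_2\in\nu(\mu)^\perp\) such that \(c_\mu\) is a positive multiple of \(e_1+e_2\). The cone \(K=\mathbb Re_1+\mathbb R_+e_2\) gives a positive multiple of \(\max(\langle e_1,h\rangle,\langle e_1+e_2,h\rangle)\). Apply Proposition 6.1(b).

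(c) Apply Lemma 4.2 to the lower semicontinuous functions

\[
g_N(\mu)=P_\mu\{|X_N(\mu)|>\|c_\mu\|\sqrt n/100\},
\]

and let \(\mu\in\Theta\) lie outside the exceptional set. Identify \(\nu(\mu)^\perp\) isometrically with \(\mathbb R^{n-2}\times\mathbb R\), with the last axis along \(c_\mu\). Take \(K,H_0,H_1,r\) from Lemma 4.4, and take \(\mu_j,N_j\) for the corresponding tangent. Let

\[
A_j=\{X_{N_j}(\mu_j)>3\|c_\mu\|r/8\}.
\]

For large \(n\) we have \(r/8>\sqrt n/100\). By (3) and Lemma 4.4(i), the following then holds for large \(j\). The event defining \(g_{N_j}(\mu_j+h/\sqrt{N_j})\) contains \(A_j\) if \(h\in H_0\), and it contains the complement of \(A_j\) if \(h\in H_1\). By Lemma 4.4(ii), the averages of \(g_{N_j}(\mu_j+h/\sqrt{N_j})\) over the two lists have sum at least \(0.9\). So for each large \(j\), some \(h\) in these finite lists gives a value of at least \(0.45\). Lemma 4.2 yields \(\limsup_Ng_N(\mu)\ge0.45\). ∎

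**Proof of Theorem 3.4.** Take \(\gamma\) from Proposition 2.1(b). The map \(F_0(x)=(\gamma^{-1}(x_1),x_2)\) is Lipschitz and strongly monotone, and the solution of (1) is \((\gamma(\mu_1),\mu_2)\). The target \(\tau(\mu)=\gamma(\mu_1)-\mu_2\) has the tangent \(\max(h_1-h_2,2h_1-h_2)\) at every point. Proposition 6.1 gives (a).

Under \(P_\mu\), the variables \(\gamma(\xi_1)\) and \(\xi_2\) are independent. Their densities have the properties required in (b), because \(1/2\le(\gamma^{-1})'\le1\) almost everywhere. Their medians differ by \(\tau(\mu)\). So (b) follows from (a). ∎

### 6.3 What remains possible.

Theorem 3.3(b) concerns coordinates, and it cannot be extended to the whole solution. Let \(S\) be a smooth convex body, and consider

\[
\mathcal R_N=\{x\in\partial S:\ N\operatorname{dist}^2(\bar\xi,\,x+N_S(x))\le\chi^2_{n-1}(\alpha)\}.
\]

Each \(\mu\notin S\) lies in the relative interior of the normal ray at \(\Pi_S(\mu)\), so \(\mathcal R_N\) is asymptotically exact for \(\Pi_S(\mu)\) under \(P_\mu\). It is root-\(N\) because \(\Pi_S\) is nonexpansive.

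If \(n=2\) and \(S\) is also strictly convex, then at most one other boundary point has the same value of \(\langle c,\cdot\rangle\) as the solution. That point is excluded from \(\mathcal R_N\) with probability tending to one. Hence \(\langle c,\mathcal R_N\rangle\) is also exact, and the restriction \(n\ge3\) is sharp.

The benchmark in Theorem 3.1(c) cannot be omitted for general targets. The statistic \(\gamma(\bar\xi+\Phi^{-1}(1-\alpha)/\sqrt N)\) is an exact upper bound for \(\gamma(\mu)\) under normal sampling. Yet \(\gamma\) is not piecewise flat, by Proposition 6.1(a) and Theorem 3.1.

Finally, category cannot be replaced by Lebesgue measure in Theorem 3.3(a). By Rademacher's theorem, the SAA solution \(\Pi_S(\bar\xi)\) is asymptotically normal at almost every mean. A procedure may therefore succeed almost everywhere, although for a typical body its failures are dense and uncountable in every open set outside \(S\).

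## Appendix A. Proof of Proposition 2.1.

(a) Give the set of pairs \((y,K)\), with \(y\in\mathbb R^n\) and \(K\) a closed convex cone, the separable metric

\[
\|y-y'\|+\sup_{\|h\|\le1}\|\Pi_K(h)-\Pi_{K'}(h)\|.
\]

Let \(V\) belong to a countable base of this space, and let \(\epsilon>0\) be rational. Define \(\mathcal O(V,\epsilon)\) as the set of bodies \(S\) for which some \((y,K)\in V\) and some \(s\in(0,\epsilon)\) satisfy

\[
\sup_{\|h\|\le1}\|\Pi_S(y+sh)-\Pi_S(y)-s\Pi_K(h)\|<\epsilon s .
\]

This set is open, because Hausdorff convergence implies locally uniform convergence of projectors. Its boundary is therefore nowhere dense. So most bodies lie on none of these countably many boundaries. Fix such a body \(S\), a point \(\mu\notin S\), and a closed convex cone \(K\subset\nu^\perp\), where \(\nu=\nu(\mu)\).

Write \(\mu=x+r\nu\) with \(x=\Pi_S(\mu)\). For \(0<\delta<r\), put

\[
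D_\delta=x+\delta\nu+\{q\in K:\|q\|\le\delta\},\qquad S_\delta=\operatorname{conv}(S\cup D_\delta).
\]

Then \(S_\delta\to S\) as \(\delta\downarrow0\). We claim that

\[
\Pi_{S_\delta}(\mu+h)=x+\delta\nu+\Pi_K(h)\quad\text{for all small }h. \tag{16}
\]

Let \(p\) denote the right side, which lies in \(D_\delta\) when \(\|h\|\le\delta\). The residual is

\[
w=\mu+h-p=(r-\delta)\nu+h-\Pi_K(h).
\]

For \(y=x+\delta\nu+q\in D_\delta\), we have \(\langle w,y-p\rangle=\langle h-\Pi_K(h),q-\Pi_K(h)\rangle\le0\). For \(y\in S\), we have \(\langle\nu,y-p\rangle\le-\delta\), so

\[
\langle w,y-p\rangle\le-(r-\delta)\delta+\|h\|\operatorname{diam}S_\delta\le0
\]

when \(h\) is small. These inequalities extend to the convex hull and prove (16).

By (16), \(S_\delta\in\mathcal O(V,\epsilon)\) for every \(V\) containing \((\mu,K)\) and every \(\epsilon\). Thus \(S\) lies in the closure of each such set. By the choice of \(S\), it lies in the set itself. Shrinking \(V\) and \(\epsilon\) shows that \(\Pi_K\) is a tangent of \(\Pi_S\) at \(\mu\).

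(b) The functions with \(\gamma(0)=0\) and difference quotients in \([1,2]\) form a compact metrizable space under locally uniform convergence. Fix an open interval \(J\) with rational endpoints and a rational \(\epsilon>0\). Consider the functions for which some \(y\in J\) and \(s\in(0,\epsilon)\) satisfy

\[
\sup_{|h|\le1}|\gamma(y+sh)-\gamma(y)-s\max(h,2h)|<\epsilon s .
\]

They form an open set. It is dense, because we can redefine \(\gamma'\) on an arbitrarily short subinterval of \(J\), making it 1 on the left half and 2 on the right half. By Baire's theorem some function belongs to all of these sets, and it has the required tangent at every point. ∎

## References

[1] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[2] V.-E. Brunel. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612, 2025.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041, 2011.

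[4] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 22:106–117, 1994.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields*, 95:125–140, 1993.

[7] Z. Fang and A. Santos. Inference on directionally differentiable functions. *Rev. Econom. Stud.*, 86:377–412, 2019.

[8] K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 80:1769–1790, 2012.

[9] H. Hong and J. Li. The numerical delta method. *J. Econometrics*, 206:379–394, 2018.

[10] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.

[11] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[12] A. J. King and R. T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.*, 18:148–162, 1993.

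[13] V. Klee. Some new results on smoothness and rotundity in normed linear spaces. *Math. Ann.*, 139:51–63, 1959.

[14] J. B. Kruskal. Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. *Proc. Amer. Math. Soc.*, 23:697–703, 1969.

[15] M. Lamm, S. Lu, and A. Budhiraja. Individual confidence intervals for solutions to expected value formulations of stochastic variational inequalities. *Math. Program.*, 165:151–196, 2017.

[16] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, 31:140–150, 1960.

[17] S. Lu. Symmetric confidence regions and confidence intervals for normal map formulations of stochastic variational inequalities. *SIAM J. Optim.*, 24:1458–1484, 2014.

[18] S. Lu and A. Budhiraja. Confidence regions for stochastic variational inequalities. *Math. Oper. Res.*, 38:545–568, 2013.

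[19] S. Lu and H. Liu. Statistical inference for piecewise normal distributions and stochastic variational inequalities. arXiv:1907.05353, 2019.

[20] H. Namkoong. Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743, 2026.

[21] H. Putter and W. R. van Zwet. Resampling: consistency of substitution estimators. *Ann. Statist.*, 24:2297–2318, 1996.

[22] A. Shapiro. Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.*, 81:203–204, 1994.

[23] K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772, 2025.

[24] A. W. van der Vaart. On differentiable functionals. *Ann. Statist.*, 19:178–204, 1991.

[25] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21:163–179, 1975.

[26] T. Zamfirescu. Nondifferentiability properties of the nearest point mapping. *J. Analyse Math.*, 54:90–98, 1990.

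[27] A. Zygmund. Smooth functions. *Duke Math. J.*, 12:47–76, 1945.
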